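\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\epsilon}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{A Glass Phase in the $\pm1$ Matrix Model at Large Aspect Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves that the $\pm1$ matrix model of Cugliandolo, Kurchan,
Parisi and Ritort, which has no quenched disorder, has a dynamical glass
phase. The matrix is $N\times\alpha N$, the ratio $\alpha$ is fixed and
large, and the inverse temperature satisfies
$\alpha(\ln\alpha)^{C}\le\beta\le\alpha^{5/4}$.

First I show that in this window the free energy is still that of the
liquid, up to an error which vanishes for large $\alpha$. Second I show that
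ergodicity is broken. In the limit $N\to\infty$, Glauber dynamics started in
equilibrium stays near its initial matrix at all finite times, and
$e^{cN^2}$ such cages are needed to carry the Gibbs measure. The proof uses an
auxiliary Markov chain with self-averaging overlaps, which can be built for any
measure on the hypercube.
\end{abstract}

\section{Introduction}

A structural glass stops flowing although nothing in its Hamiltonian is
random. Several mean-field models of this behaviour were proposed in
refs.~\cite{mpr,ckpr}. The matrix model of ref.~\cite{ckpr} has
$n=\lfloor\alpha N\rfloor$ repelling particles $s^a\in\{\pm1\}^N$, with energy
$\frac1n\sum_{a\ne b}(s^a\cdot s^b)^2$. Let $S$ be the $N\times n$ matrix with
columns $s^a$. Up to a constant the energy is $\|Q\|^2/n$, where
$Q=SS^T-n$ and $\|\cdot\|$ is the Frobenius norm. The Gibbs measure is
\[
\mu(S)=Z^{-1}\,2^{-Nn}\,e^{-\beta\|Q\|^2/n}.
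\]
Refs.~\cite{ckpr,parisi} solve the liquid phase in perturbation theory and
report a dynamical transition in simulations. Deo \cite{deo} found multiple
solutions of the recurrence relations in two-cut matrix models. She
conjectured that the glass model also has multiple solutions in its high
temperature phase, and raised the question of how rugged its landscape is.
I take up this question in its dynamical form: does the liquid split into many
states which the dynamics cannot leave?

Let $S(t)$ be any continuous-time single-flip dynamics which is reversible for
$\mu$, has rates at most one, and starts from $\mu$. Heat-bath and Metropolis
dynamics are examples.

\begin{theorem}
There are absolute constants $\alpha_0,C_0$ such that the following holds.
Fix $\alpha\ge\alpha_0$ and $\alpha(\ln\alpha)^{C_0}\le\beta\le\alpha^{5/4}$.

(a) For large $N$, $\;|N^{-2}\ln Z+\frac14\ln4\beta|\le C_0\alpha^{-1/40}$.

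(b) For every fixed $t$, with probability tending to one as $N\to\infty$, the
matrix $S(s)$ differs from $S(0)$ in at most $Nn/\ln\alpha$ entries for all
$s\le t$.

(c) For large $N$, every Hamming ball of radius $Nn/10$ has Gibbs measure at
most $e^{-Nn/3}$.
\end{theorem}

The value in (a) is the liquid one, obtained by treating the $Q_{ij}$ as
independent Gaussians. By (b), the autocorrelation
$C_N(t)=\E\,\mathrm{Tr}\,S(0)S(t)^T/Nn$ satisfies
\[
\lim_{t\to\infty}\liminf_{N\to\infty}C_N(t)\ge1-2/\ln\alpha .
\]
For irreducible dynamics the opposite order of limits gives zero. By (c), at
least $\frac12e^{Nn/3}$ cages are needed to carry half of the Gibbs measure.

Shattering and slow dynamics have been proved for $p$-spin glasses
\cite{bj,ams,kw}. Those proofs use the quenched Gaussian disorder to find a
barrier in the overlap, in the manner of ref.~\cite{fp}. For $\pm1$ matrices
the nearest rigorous results count partial Hadamard matrices, with $n$ at
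least of order $N^3$ \cite{had}. I know of no earlier proof of a glass phase
in the present model.

Two difficulties arise here. There is no disorder to average over. Also, the
signs of rows and columns can be reversed one at a time, so the overlap has no
barrier of order $N^2$. Sections 3 and 4 deal with the first difficulty by
showing that typical matrices look generic. Sections 5 and 6 deal with the
second by showing that rows and columns cannot escape one after another.

\section{Notations and Conventions}

Put
\[
\Lambda=\ln\alpha,\qquad \eps=\alpha^{-1/40},\qquad x=\Lambda^{-C_1},\qquad
\sigma^2=n/4\beta ,
\]
so that the Gibbs weight is $e^{-\|Q\|^2/4\sigma^2}$. The letters $C,c$ and the
symbol $O(\cdot)$ refer to absolute constants, and $u\lesssim v$ means
$u\le\Lambda^Cv$. None of these constants depends on $C_1$. We take $C_1$
large, then $C_0\ge22C_1+2$, then $\alpha_0$ large, and finally $N$ large. Thus
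\[
\alpha^{-1/4}N/5\le\sigma^2\le x^{22}\Lambda^{-2}N .
\]
``Whp'' means with probability tending to one as $N\to\infty$.

The sum of the singular values $s_j(X)$ is $\|X\|_*$, and
$\|XY\|_*\le\|X\|\|Y\|$. The restriction of $S$ to the rows $I$ is $S_I$, and
$S_{IB}$ is its further restriction to the columns $B$. Relative entropy is
$\KL(\cdot|\cdot)$. With one argument it is taken relative to the uniform
measure.

I use the transport inequalities of Marton and Talagrand, Gaussian
concentration, and the Bai--Yin law for extreme singular values \cite{books}.
Sudakov's inequality gives the following covering bound: for $u>0$, the ball
$\|X\|_*\le R$ in $\R^{N\times N}$ has a net with
\begin{equation}\label{net}
\ln(\mbox{size})\le CR\sqrt N/u,\qquad (\mbox{Frobenius error})^2\le uR\sqrt N .
\end{equation}
The I-MMSE formula \cite{gsv} states that, for a standard Gaussian $\zeta$, the
derivative of $I(X;\sqrt tX+\zeta)$ in $t$ is half the mean square error of the
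conditional mean of $X$.

\section{Entropy Approach to the Liquid}

\subsection{Sums of Signs}

Let $r$ be a uniform sign vector and $g$ a standard Gaussian vector.

\begin{lemma}\label{dom}
If the columns of $A$ satisfy $|A_a|\le1$, then for all vectors $h,v$
\[
\E e^{h\cdot r-|Ar+v|^2/2}\le e^{C\sum\ell_a^2}\,\E e^{h\cdot g-|Ag+v|^2/2},
\]
where $0\le\ell_a\le|A_a|^2$ and $\sum\ell_a\le2\ln\det(1+AA^T)$. If $h=0$ or
$v=0$, the last expectation is at most $e^{|h|^2/2}\det(1+AA^T)^{-1/2}$.
\end{lemma}

\begin{proof}
Replace $g_1,g_2,\dots$ by signs in turn. Once the later Gaussians are
integrated out, coordinate $a$ enters through $e^{ut-\ell_at^2/2}$ for some
$u$, where $\ell_a=A_a^T(1+\sum_{b>a}A_bA_b^T)^{-1}A_a$. The two averages are
$e^{-\ell_a/2}\cosh u$ and $(1+\ell_a)^{-1/2}e^{u^2/2(1+\ell_a)}$. We have
$\ln\cosh u\le u^2/4$ for $|u|\ge4$, and $\ln\cosh u\le u^2/2-cu^4$ otherwise.
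So the ratio is at most $e^{C\ell_a^2}$. Finally
$\prod(1+\ell_a)=\det(1+AA^T)$.
\end{proof}

\begin{lemma}\label{res}
Let $A$ be a uniform $k\times m$ sign matrix, where $k\le N$ and
$N/m\to\delta\in(0,\alpha^{-1/16}]$. Let $z$ be Gaussian with covariance
$m/\alpha^2$. The laws conditional on $A$ satisfy
$\E\,\KL(Ar+z\,|\,Ag+z)\le C\delta^2N$ for large $N$.
\end{lemma}

\begin{proof}
The two covariances agree, so the left side is $I(g;Ag+z|A)-I(r;Ar+z|A)$.
Pass to a subsequence with $k/m\to\delta'\le\delta$. The case $\delta'=0$ is
trivial. Otherwise the replica formula of ref.~\cite{bkmmz}, which holds for
matrices with independent centred entries of variance one and bounded third
moment, gives the limit of each information divided by $m$:
\[
\min_{0\le e\le1}\Big\{\psi(e)+\frac{\delta'}2\ln(1+\alpha^2e)\Big\},\qquad
\psi(e)=\sup_{t\ge0}\Big(i(t)-\frac{te}2\Big).
\]
Here $i(t)=I(X;\sqrt tX+\zeta)$, with $X$ a Gaussian or a sign. For a sign,
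$i(t)\ge\frac12\ln(1+t)-Ct^3$ on $[0,1]$, $\psi(1)=0$ and
$\psi(e)\ge c(1-e)^2$. Comparing the minimizer with $e=1$ gives first
$(1-e)^2\le C\delta\Lambda$ and then $1-e\le C\delta$. The choice $t=1/e-1$
shows that the minimum for signs is at least the Gaussian one less
$C\delta^3$.
\end{proof}

\subsection{Lower Bound on the Partition Function}

I claim that
\begin{equation}\label{low}
-\ln Z\le\tfrac14N^2\ln(n/\sigma^2)+O(\eps N^2).
\end{equation}
By the Gibbs variational principle it suffices to give a trial measure. Divide
the columns into $J=\lfloor\alpha^{1/8}\rfloor$ nearly equal blocks, and add
rows one at a time. Given the earlier rows, the part $r_l$ of the new row in
block $l$ will be uniform. So the earlier $k$ rows form in each block a uniform
sign matrix $A_l$.

Put $u=3\sqrt{J/\alpha}$. Let $\Sigma_l$ be $A_lA_l^T$ plus the noise covariance
of Lemma~\ref{res}. Whp all $\Sigma_l$ have their spectrum in $(1\pm u)n/J$.
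If they do not, take the row uniform, at an expected cost $o(N)$.

Otherwise let $g_1^0,\dots,g_J^0\in\R^k$ be isotropic, equally correlated
Gaussians of variance $v=(1-10u)n/J$, whose sum has variance $\sigma^2$. Put
$\Sigma_l'=\Sigma_l-v$. For each pair $l<l'$ take an independent Gaussian with
the positive covariance
\[
\frac1{J-2}\Big(\Sigma'_l+\Sigma'_{l'}-\frac1{J-1}\sum_j\Sigma'_j\Big),
\]
add it to $g^0_l$, and subtract it from $g^0_{l'}$. The resulting vectors $g_l$
have covariances $\Sigma_l$, and their sum is unchanged. Their relative entropy
with respect to the product of their marginals is at most
\[
\frac k2\Big[J\ln\frac{(1+u)n}J-\ln\frac{\sigma^2}J
-(J-1)\ln\frac{Jv-\sigma^2/J}{J-1}\Big]
=\frac k2\Big[\ln\frac n{\sigma^2}-1+O(\eps)\Big].
\]
By Lemma~\ref{res} and Talagrand's inequality, $g_l$ can be coupled to a uniform
$r_l$ with $\E|g_l-A_lr_l|^2\le CJN^2/\alpha$. Apply these couplings
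independently in each block. By data processing, the relative entropy of the new
row is bounded by the last display. Since
$J^3N/(\alpha\sigma^2)\le\eps^2$, its energy
$\E|\sum A_lr_l|^2/2\sigma^2$ is at most $k/2+O(\eps N)$. Summing over $k$
proves (\ref{low}).

In particular $Z\ge e^{-\Lambda N^2/3}$. A Hamming ball of radius $Nn/10$ has
uniform measure at most $e^{-0.36Nn}$, so part (c) follows. Moreover, outside an
event of $\mu$-probability $e^{-N^2}$,
\begin{equation}\label{qsmall}
\|Q\|^2\le2\Lambda\sigma^2N^2,\qquad\mbox{and hence}\qquad\|Q\|_*\le x^{11}N^2 .
\end{equation}

\subsection{Removing a Few Columns}

Let $n'=\lceil\alpha^{1/16}N\rceil$. Write $S=(\check S,\hat S)$, where $\hat S$
consists of the last $n'$ columns, and split $Q=\check Q+\hat Q$ accordingly. I
compare $\check S$ with a hotter model, the unnormalized measure
\[
\pi(\check S)=2^{-N(n-n')}(n/n')^{N^2/4}e^{-\|\check Q\|^2/4n'} .
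\]

\begin{lemma}\label{cmp}
Let $\nu$ be $\mu$ conditioned on an event which is invariant under
permutations of the columns and has probability at least $e^{-N}$. Then the law
$\check\nu$ of $\check S$ satisfies $\KL(\check\nu|\pi)\le C\eps N^2$.
\end{lemma}

\begin{proof}
Expectations are under $\nu$. By (\ref{low}),
\begin{equation}\label{fe}
\KL(\nu)+\E\|Q\|^2/4\sigma^2\le\tfrac14N^2\ln(n/\sigma^2)+O(\eps N^2)\le\Lambda N^2 .
\end{equation}
The columns are exchangeable, so $\hat S$ has relative entropy at most
$2\Lambda N^2n'/n$. By Marton's inequality we can draw from $\hat S$ a uniform
matrix $\tilde S$ at expected Hamming distance at most
$n'N\sqrt{\Lambda N/n}$. Let $\tilde Q$ be the off-diagonal part of
$\tilde S\tilde S^T$, and $X=\tilde Q-\hat Q$. Then
$\sqrt N\,\E\|X\|_*/\sigma\lesssim\alpha^{-1/16}N^2$.

Regard these matrices as vectors indexed by $i<j$, and add Gaussian noise $z$ of
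variance $n'/\alpha^2$. The chain rule over rows, Lemma~\ref{res} and the
Bai--Yin law bound the differential entropy:
\[
h(\tilde Q+z)\ge\tfrac14N^2\ln(2\pi en')-O(\eps N^2).
\]
Replace $X$ by a point $X_0$ of the net (\ref{net}), with $u=\sigma$ and
$R=\lceil\|X\|_*\rceil$. The entropy of $X_0$ is $O(\eps N^2)$. Since
$\tilde Q+\check Q=Q+X$,
\begin{align*}
h(\tilde Q+z\,|\,\check S)&\le h(Q+X-X_0+z)+O(\eps N^2)\\
&\le\tfrac14N^2\ln(2\pi\sigma^2)+\E\|Q\|^2/4\sigma^2+O(\eps N^2).
\end{align*}
By data processing, $I(\hat S;\check S)$ is at least the difference of these two
entropies. Now $\KL(\nu)\ge\KL(\check\nu)+I(\hat S;\check S)$ and (\ref{fe}) give
\[
\KL(\check\nu)+\tfrac14N^2\le\tfrac14N^2\ln(n/n')+O(\eps N^2).
\]
Expanding in pairs of columns and using exchangeability gives
$\E\|\hat Q\|^2\le n'N^2+\E\|Q\|^2$. Therefore
$\E\|\check Q\|^2/4n'\le\frac14N^2+O(\eps N^2)$, which finishes the proof.
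\end{proof}

The measure $\pi$ can be integrated row by row. Let $\Omega$ be the event
$\|\check Q\|\le\Lambda N\sqrt{n'}$. Its complement has $\pi$-mass at most
$e^{-N^2}$. Let $\sqrt{n'}A$ consist of any $j$ rows of $\check S$, with at most
$N$ columns deleted. On $\Omega$ we have $\|n'AA^T-n\|_*\le C\Lambda n'N$. Since
$\ln(1+t/n')\ge\min(t/n,1)\ln(n/n')$,
\begin{equation}\label{det}
j\ln(n/n')-\eps N\le\ln\det(1+AA^T)\le\Lambda N .
\end{equation}
Apply Lemma~\ref{dom} to each row, from the last to the first, with $A$ formed
from the earlier rows. Here $|A_a|^2\le N/n'$, so $\sum\ell_a^2\le\eps N$. For
every matrix $L$ this gives
\begin{equation}\label{subg}
\int_\Omega e^{\langle L,\check S\rangle}d\pi\le e^{\|L\|^2/2+O(\eps N^2)} .
\end{equation}
In particular $\pi$ has total mass at most $e^{O(\eps N^2)}$. For $\nu=\mu$ the
left side of (\ref{fe}) is $-\ln Z$, and the proof of Lemma~\ref{cmp} shows
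\[
-O(\eps N^2)\le\KL(\check\mu|\pi)\le-\ln Z-\tfrac14N^2\ln(n/\sigma^2)+O(\eps N^2).
\]
Together with (\ref{low}) this proves part (a).

\section{Typical Matrices}

An object has \emph{complexity} at most $h$ if it belongs to a list of at most
$e^h$ objects fixed in advance. Only polynomially many lists will occur. Sets
and permutations of rows or columns have complexity $o(N^2)$, so the lists may
be taken invariant under permutations. Matrices with entries $0,\pm1$, at most
$j$ of them nonzero, have complexity $O(\Lambda j+\eps N^2)$.

The passage from $\pi$ to $\mu$ is always the same. Suppose that an invariant
event has $\mu$-probability at least $e^{-N}$, and condition on it. Choose the
object which witnesses the event, equivariantly under permutations of the
columns. It will involve at most three matrices with $n$ columns. With
probability $1/2$, each has at most a fraction $6n'/n$ of its squared norm in
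the last $n'$ columns. If this forces $\check S$ into a set of $\pi$-mass at most
$e^{-C'\eps N^2}$, with $C'$ large, then Lemma~\ref{cmp} is contradicted. I call
this the \emph{transfer argument}.

\begin{lemma}\label{proj}
Whp under $\mu$, every subspace $V\subset\R^{N\times n}$ of complexity at most $h$
satisfies $\|P_VS\|\le\sqrt{\dim V}+C\sqrt{h+\eps N^2}$, where $P_V$ is the
orthogonal projection.
\end{lemma}

\begin{proof}
Average (\ref{subg}) over Gaussian $L\in V$ and use the Chernoff bound for
$\chi^2$. Within $\Omega$, the event $\|P_V(\check S,0)\|\ge\sqrt{\dim V}+u$ has
mass at most $e^{-u^2/2+O(\eps N^2)}$. Now use the transfer argument, with the
unit vector $L\in V$ maximizing $\langle L,S\rangle$ as witness. The last columns
contribute at most $\sqrt{n'N}\sqrt{6n'/n}\le\eps N$.
\end{proof}

\begin{lemma}\label{up}
Whp under $\mu$ the following hold for all $I$ and $B$.

(i) Let $E$ have $r\le N$ rows, $|E_{ia}|\le\delta$, and $\sum|E_{ia}|\le m$ with
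$m\ge\delta$. Then
\[
\|S_IE^T\|_*\le C\sqrt{\delta m}\,\sqrt{|I|r+\Lambda m/\delta+\eps N^2}.
\]
If instead $E$ has $r$ columns, the same bound holds for $S_{IB}^TE$, with $|B|$
in place of $|I|$.

(ii) If $|B|\le\kappa N$ and $\sqrt\eps\le\kappa\le1/\Lambda$, then
$\|S_{IB}^TS_{IB}-|I|\,\|_*\lesssim\kappa^{3/2}N^2$.
\end{lemma}

\begin{proof}
(i) By convexity we may assume that $E/\delta$ has entries $0,\pm1$, at most
$\lceil m/\delta\rceil$ of them nonzero. Let $P$ project on its row space. Then
$\|S_IE^T\|_*\le\|S_IP\|\|E\|$, and Lemma~\ref{proj} applies. The transposed case
is the same.

(ii) The matrix has trace zero, so its norm is
$2\max_P(\|S_{IB}P\|^2-|I|\,\mathrm{rank}\,P)$, over projections $P$ on $\R^B$.
These have a $1/\alpha$-net in operator norm of complexity
$C\Lambda\kappa^2N^2$. Apply Lemma~\ref{proj} to the net.
\end{proof}

Call $D$ an \emph{$(m,k)$-pattern} of $S$ if $D_{ia}=S_{ia}\xi_{ia}$, where
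$0\le\xi_{ia}\le2$, all row and column sums of $\xi$ are at most $k\le N$, and
\[
m=\sum\xi_{ia}\ge\sqrt\eps\,N^2,\qquad\|D\|^2\ge m/2 .
\]
The next lemma shows that a pattern cannot be close to a matrix of low rank. Put
$\Gamma_k(D)=\sum_j\min(s_j(D)^2,k)$.

\begin{lemma}\label{rank}
Whp under $\mu$, every $(m,k)$-pattern has $\Gamma_k(D)\ge cm/\Lambda$. In
particular $\|D\|_*\gtrsim m/\sqrt k$.
\end{lemma}

\begin{proof}
Let $p=c_1/\Lambda$, with $c_1$ small. Let $\tilde D$ have independent entries,
equal to $2S_{ia}/p$ with probability $p\xi_{ia}/2$ and to $0$ otherwise. The
entries of $W=\tilde D-D$ are centred and bounded by $2/p$. Their variances sum to
at most $2k/p$ in each row and column. By ref.~\cite{bvh},
$\E\|W\|_{\rm op}\le C(\sqrt{k/p}+\sqrt{\ln n}/p)$. Fix a realization with at most
$2pm$ nonzero entries and $\|W\|_{\rm op}^2\le Ck/p$.

Let $\rho$ be the number of $s_j(D)^2$ above $k$. Let $L$ and $D_\rho$ be the best
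rank $\rho$ approximations of $\tilde D$ and $D$. From
$\|L-D_\rho\|^2\le2\langle L-D_\rho,\tilde D-D_\rho\rangle$ we get
\[
\|L-D\|^2\le C(\|D-D_\rho\|^2+\rho\|W\|_{\rm op}^2)\le C\Gamma_k(D)/p .
\]
If the lemma fails, this is at most $10^{-4}m$.

Let $L'$ be the sign of $L$ on the entries where $|L|\ge1/8$, and zero elsewhere.
At least $m/16$ entries have $\xi\ge1/4$. Each such entry with $L'\ne S$, and each
entry with $L'=-S$, contributes at least $1/64$ to $\|L-D\|^2$. Hence
$\langle S,L'\rangle\ge\|L'\|\sqrt m/10$. But $L'$ is determined by $\tilde D$ and
$\rho$, so it has complexity $O(c_1m+\eps N^2)$. This contradicts
Lemma~\ref{proj}.
\end{proof}

\begin{lemma}\label{down}
Whp under $\mu$ the following holds. Let $I,I'$ be disjoint sets of rows with
$|I|\ge N/8$. Let $D\in\R^{I'\times n}$ and $D'\in\R^{I\times n}$ have norms at most
$N$. Suppose that deleting at most $N$ columns of $D$ leaves an $(m,k)$-pattern,
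and that $(D,D')$ has complexity at most $\Lambda^{-3}Nm/k$. Then
\[
\|S_ID^T+D'S_{I'}^T-D'D^T\|_*\ge\Lambda^{-2}m\sqrt{N/k}.
\]
\end{lemma}

\begin{proof}
Use the transfer argument. Let $X$ be the matrix on the left with $\hat S$
replaced by zero. This changes its norm by at most $\eps N^2$. Let $D^*$ be the
pattern with its last $n'$ columns deleted. The function $\sqrt{\Gamma_k}$ is
$1$-Lipschitz, so Lemma~\ref{rank} gives $\Gamma_k(D^*)\ge cm/\Lambda$.

Let $P$ project on the row space of $D^*$. By (\ref{subg}) we may restrict to
$\Omega$ and to $\|\check SP\|^2\le CN^2$, for the whole list at once.

Fix $D,D'$, and order the rows with $I$ last. For a row in $I$, condition on its
entries in the deleted columns. Apply Lemma~\ref{dom} to the matrix $A$ of
(\ref{det}), with the rows of $\tau D^*$ appended, where $\tau^2=\theta/k$ and
$\theta=c_2/\Lambda$. The logarithm of the determinant increases by
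\[
\ln\det\big(1+\tau^2D^*(1+A^TA)^{-1}D^{*T}\big).
\]
Now $(1+A^TA)^{-1}\ge1-A^TA$ and $\mathrm{Tr}\,PA^TAP\le CN^2/n'$. So at most
$\eps N$ eigenvalues of $PA^TAP$ exceed $1/2$. By interlacing, the increase is at
least
\[
\sum_{j>\eps N}\ln\big(1+\tau^2s_j(D^*)^2/2\big)\ge\frac{c\,\theta m}{\Lambda k}-\eps N .
\]
The error in Lemma~\ref{dom} is $\sum\ell_a^2\le\eps N+C\theta^2m/k$, because
$\ell_a\le N/n'+\tau^2|D_a^*|^2$, $|D^*_a|^2\le2k$ and $\|D^*\|^2\le2m$. For small
$c_2$ the increase dominates. Integrating all the rows, on the restricted event,
\[
\int e^{-\tau^2\|X-X_0\|^2/2}\,d\pi\le e^{-c\Lambda^{-2}Nm/k}
\qquad\mbox{for every fixed }X_0 .
\]
Here $Nm/k\ge\sqrt\eps N^2$ has absorbed the terms $O(\eps N^2)$.

Apply (\ref{net}) with $u=1/\tau$ and $R=2\Lambda^{-2}m\sqrt{N/k}$. The size and
the error of the net cost a factor $e^{C\Lambda^{-5/2}Nm/k}$. The list of pairs
$(D,D')$ costs less. So the exceptional set has the required small $\pi$-mass.
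\end{proof}

\section{A Chain with Self-averaging Overlaps}

In this section $\mu$ is any sequence of measures on $\{\pm1\}^d$. From now on,
limits in $N$ are taken along a free ultrafilter. This is enough for part (b),
because the ultrafilter is arbitrary.

For random vectors put $\nn X^2=\lim d^{-1}\E|X|^2$. For a vector-valued map $f$,
let $\nabla f(S)$ have the columns $f(S^{[e]})-f(S)$, where $S^{[e]}$ is $S$ with
entry $e$ flipped. Put
\[
[f]=\max_S\max\big(|f(S)|/\sqrt d,\ \|\nabla f(S)\|_{\rm op}\big).
\]
Fix $a>0$. Given a map $\Phi$, observe $Y^\Phi=(aS,\Phi(S))+\zeta$, and then
resample $S$ from its conditional law. This defines a stationary reversible chain
$S^0,Y^1,S^1,Y^2,\dots$, with transition operator $K_\Phi$. Let
$\G_k=\sigma(S^k,Y^{k+1},\dots)$, $f_0(S)=S$ and $f_k=K_\Phi^kf_0$. Then
$\E[S^0|\G_k]=f_k(S^k)$.

\begin{lemma}\label{self}
There is $\Phi$ with $[\Phi]\le1$ such that, for every $k$ and every function
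$\Theta$ of the chain taking $e^{o(d)}$ values,
\[
\nn{\,\E[S^0|\G_k,\Theta]-f_k(S^k)}=0 .
\]
\end{lemma}

For $\Phi=0$ the chain is the proximal sampler \cite{lst}. The effect of a weak
extra observation on a single posterior is the subject of the pinning lemmas
\cite{pin}. The point here is to iterate that effect. Two tools are needed.

The first is a Bessel inequality. For a scalar function $F$ and
$G(S)=\E_\zeta F(X(S)+\zeta)$,
\begin{equation}\label{bessel}
\sum_e\big(G(S^{[e]})-G(S)\big)^2\le e^{[X]^2}\,\mathrm{Var}_\zeta F(X(S)+\zeta).
\end{equation}
Indeed, the differences are the covariances of $F$ with
$e^{\zeta\cdot v_e-|v_e|^2/2}$, where $v_e$ are the columns of $\nabla X$. These
functions have covariance matrix $e^{v_e\cdot v_{e'}}-1$. Expanding in Schur
powers bounds its norm by $e^{[X]^2}$.

The second tool is a Moreau--Yosida approximation, as in the theory of gradient
flows \cite{books}.

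\begin{lemma}\label{lip}
Let $X$ be a bounded random vector, $Y_u=uX+\zeta$, and
$q(u)=\E|\E[X|Y_u]|^2$. For $0<h<t$ there is a $1/h$-Lipschitz map $F$ with
\[
\E\big|F(Y_t)-\E[X|Y_t]\big|^2\le\frac2t\big(tq(t)-(t-h)q(t-h)\big).
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the logarithm of the density of $Y_t$ with respect to $\zeta$. It
is convex, and $\nabla\varphi(Y_t)=t\,\E[X|Y_t]$. By the I-MMSE formula,
$\Delta(u)=\KL(Y_u|\zeta)$ has derivative $uq(u)$. Also
$\E\varphi(Y_u)\le\Delta(u)$, with equality at $u=t$.

The law of $Y_u$ moves with velocity $\E[X|Y_u]$, and $q$ increases. So $Y_t$ and
$Y_{t-h}$ can be coupled at mean square distance at most $h^2q(t)$. Let $\tau=h/t$
and $\varphi_\tau(y)=\min_{y'}\{\varphi(y')+|y-y'|^2/2\tau\}$. The coupling gives
\[
\E\varphi_\tau(Y_t)\le\Delta(t)-h(t-h)q(t-h)+htq(t)/2 .
\]
The minimizer is $y'=y-\tau\nabla\varphi_\tau$, so convexity gives
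\[
\varphi_\tau\ge\varphi-\tfrac\tau2|\nabla\varphi|^2
+\tfrac\tau2|\nabla\varphi_\tau-\nabla\varphi|^2 .
\]
Compare the two bounds, and take $F=\nabla\varphi_\tau/t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{self}]
\emph{Choice of $\Phi$.} Call $\Phi$ faint if $\lim[\Phi]=0$. By a diagonal
argument, countably many faint maps can be concatenated into one faint map, which
contains each of them for a set of $N$ in the ultrafilter. So for any $f$ with
$\nn f<\infty$, the supremum of $\nn{\E[f|Y^\Phi]}$ over faint maps is attained.
Extending a maximizer by a faint map does not change $\E[f|Y^\Phi]$ in this
seminorm.

Take a maximizer for $f_0$ and use it to define $f_1$. Take a maximizer for $f_1$,
and continue. Concatenate all these maps. The result $\Phi$ is a maximizer for
every $f_k=K_\Phi^kf_0$. Write $Y=Y^\Phi$. Another diagonal argument gives, for each
$k$,
\begin{equation}\label{sat}
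\sup_{\lim[\Psi]\le u}\nn{\E[f_k|Y^{(\Phi,\Psi)}]-\E[f_k|Y]}\to0\qquad(u\to0).
\end{equation}

Call $f$ regular if for each $\delta>0$ there is $g$ with $\lim[g]<\infty$ and
$\nn{f-g}\le\delta$. The map $f_0$ is regular. Suppose that $f=f_k$ is regular, and
take such a $g$.

\emph{From $S^k$ to $Y=Y^{k+1}$.} Let $O=\sqrt u\,g(S^k)+\zeta'$ be a further
observation, with fresh noise. Then
\[
I(S^k;O|Y,\G_{k+1},\Theta)\ge I(S^k;O|Y)-o(d).
\]
By the I-MMSE formula, the mean square error of $g$ given $(Y,\G_{k+1},\Theta)$ is
at least its error given $(Y,O)$, less $o(d)$. Let $u\to0$, use (\ref{sat}), and let
$\delta\to0$. This gives
\begin{equation}\label{half1}
\nn{\E[f(S^k)|Y,\G_{k+1},\Theta]-\E[f|Y]}=0 .
\end{equation}

\emph{From $Y$ to $S^{k+1}$.} Let $X=(aS,\Phi,ug)$. The function $\lim q/d$ of
Lemma~\ref{lip} is monotone, so it has a continuity point $t\in(1,1+u^2)$.
Observing $tX+\zeta$ is equivalent to observing $Y^{(\Phi,\Psi)}$, where
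\[
\Psi=\big(\sqrt{t^2-1}\,(aS,\Phi),\ tug\big).
\]
Take $u$ small in (\ref{sat}), and then $h$ small in Lemma~\ref{lip}. This gives a map
$F$, with Lipschitz constant $L$ independent of $N$, such that
\[
\nn{F(tX+\zeta)-\E[f|Y]}\le3\delta .
\]
After projecting on a ball we may assume $|F|\le[g]\sqrt d$.

Now $G(S)=\E_\zeta F(tX(S)+\zeta)$ is within $3\delta$ of $f_{k+1}$. By
(\ref{bessel}) and the Gaussian Poincar\'e inequality, $[G]$ is bounded. So
$f_{k+1}$ is regular.

View $Y$ and its extension as observations of $S^{k+1}$. Then $\zeta$ is independent
of $\G_{k+1}$. By Gaussian concentration, conditioning on $\Theta$ shifts the mean of
$F$ by at most $2L^2\,o(d)$ in mean square. Letting $\delta\to0$,
\begin{equation}\label{half2}
\nn{\E\big[\E[f|Y]\,\big|\,\G_{k+1},\Theta\big]-f_{k+1}(S^{k+1})}=0 .
\end{equation}
The lemma follows from (\ref{half1}), (\ref{half2}) and the tower property.
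\end{proof}

\section{Multiple States in the $\pm1$ Matrix Model}

Apply the last section to the Gibbs measure, with $d=Nn$. Write $S=S^0$ and
$M^k=\E[S|\G_k]$, and let $\circ$ be the entrywise product. Write $U\simeq U'$ if the
largest absolute sum of $U-U'$ over a rectangle $I\times B$ is $o(N^2)$ in
probability.

Take for $\Theta$ in Lemma~\ref{self} the worst rectangle and its sign. This gives
$S\circ U\simeq M^k\circ U$ for every $\G_k$-measurable $U$ with bounded entries. With
its time reversal, this gives
\[
S\circ S^{2k}\simeq M^k\circ S^{2k}\simeq M^k\circ M^k\simeq S\circ M^k
\]
and
\[
S\circ S^{2k}\simeq M^{2k}\circ S^{2k}\simeq S^{4k}\circ S^{2k}.
\]
Fix an integer $T^*$. For $k\le T^*$ put
$w_k=1-S^{2kT^*}\circ S^{2k(T^*+1)}$, where $1$ is the matrix of ones. It is
$\G_{T^*}$-measurable, and by stationarity
\begin{equation}\label{w}
w_k\simeq1-S\circ S^{2k}\simeq1-S\circ M^k\simeq(S-M^k)\circ(S-M^k).
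\end{equation}
I call the sum of $w_k$ over a set of entries its \emph{weight} at level $k$.

Choose $a$ so that a standard Gaussian exceeds $a$ with probability at most
$x^2/100\alpha$. Both $S^k$ and $S^{k+1}$ then nearly agree with the sign of the first
component of $Y^{k+1}$. By (\ref{w}), whp the weight of a row changes by at most $x^2N$
from one level to the next, apart from $o(N)$ rows. The same holds for columns
restricted to a set of rows.

Two conventions shorten what follows. When (\ref{w}) is used to bound row or column
sums, the $o(N)$ exceptional rows and columns are discarded; this has a negligible
effect on every norm below. Also, bounds which hold whp may be used inside
$\E[\,\cdot\,|\G_T]$, because the quantities concerned are deterministically of the same
order in $N$.

\begin{lemma}\label{main}
For each $T\le T^*$, whp at most $2xN$ rows have weight above $xN$ at level $T$.
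\end{lemma}

The proof is by induction on $T$, starting from $w_0=0$. Write $S'=S^{2T}$, which is
$\G_T$-measurable and has law $\mu$, and let $Q'=S'S'^T-n$. All sets chosen below from
the weights are $\G_T$-measurable.

By the induction hypothesis, some set of at least $N/2$ rows has total weight at most
$2xN^2$ at level $T$. The next two subsections improve this bound. Suppose that $I$ has
at least $N/3$ rows and weight at most $yN^2$, where $x^4\le y\le2x$.

\subsection{The Bulk Is Frozen}

Put $\kappa_0=\Lambda^5y$, and start from the rectangle $I\times\{1,\dots,n\}$. If the
current rectangle has weight $m_0>y^4N^2$, delete its rows and columns of weight above
$k=m_0/(\kappa_0N)$. There are at most $\kappa_0N$ of each. I claim that whp this halves
the weight, in each of the first $\Lambda$ rounds.

Suppose it does not. Split $I$ into two halves, one of which carries at least half of
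the remaining weight. Let $I'$ be the surviving rows of that half, and let $I''$ be the
other half. Let $D$ and $D'$ be the restrictions of $S-S'$ to $I'$ and $I''$.

By (\ref{w}), the surviving columns of $D$ form an $(m,2k)$-pattern with $m\ge m_0/5$.
The complexity of $(D,D')$ is at most $C\Lambda yN^2$, which is less than
$\Lambda^{-3}Nm/2k$. Lemma~\ref{down} therefore applies to
\[
(Q-Q')_{I''I'}=S_{I''}D^T+D'S_{I'}^T-D'D^T .
\]
It gives $\|Q-Q'\|_*\ge y^{5/2}N^2\ge x^{10}N^2$, contrary to (\ref{qsmall}).

So the procedure stops within $\Lambda$ rounds. Put $\kappa=\Lambda^6y$. After removing
at most $\kappa N$ rows from $I$, there is a set $B$ of at most $\kappa N$ columns such
that $I\times B^c$ has weight at most $y^4N^2$.

\subsection{Few Columns Escape}

In this subsection all matrices are restricted to the rows $I$. Let $E$ be $S-S'$ with
the columns $B$ set to zero. Then
\[
S_{IB}S_{IB}^T-S'_{IB}S_{IB}'^T=Q-Q'-SE^T-ES'^T .
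\]
By (\ref{qsmall}) and Lemma~\ref{up}(i), this has norm $\|\cdot\|_*$ at most $Cy^2N^2$.
Let $U$, with orthonormal columns, be the polar factor of $S'_{IB}$, and put $P=UU^T$.
Since $(1-P)S'_{IB}=0$,
\begin{equation}\label{span}
\|(1-P)S_{IB}\|^2\le Cy^2N^2 .
\end{equation}

Put $v=y^{1/3}$. Let $\kappa_1N$ be the number of columns of $B$ with weight above $vN$,
and suppose $\kappa_1\ge y^2$. Weights grow gradually. So for each such column $b$ there
is a level $k_b\le T$ at which its weight lies in $[vN,2vN]$. Form the matrix $D$ whose
column $b$ is that of $S-M^{k_b}$. By (\ref{w}) it is an $(m,3vN)$-pattern, with $m$ of
order $v\kappa_1N^2$. Lemma~\ref{rank} gives
$\|D\|_*\gtrsim\kappa_1\sqrt v\,N^{3/2}$.

On the other hand,
\[
\|D\|_*\le\sqrt{|B|}\,\|(1-P)D\|
+\big\|U-S'_{IB}/\sqrt{|I|}\big\|\,\|D\|+\|S_{IB}'^TD\|_*/\sqrt{|I|}.
\]
Take the expectation given $\G_T$. The projection $P$ and the levels are
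$\G_T$-measurable. So each column of $(1-P)D$ is a column of $(1-P)S_{IB}$ minus a
conditional mean, and (\ref{span}) bounds the first term. Lemma~\ref{up}(ii), applied
to $S'$, bounds the second term, and Lemma~\ref{up}(i) bounds the third. The result is
\[
\kappa_1\sqrt v\lesssim y^{3/2}+y^{3/4}\sqrt{v\kappa_1}+v\kappa_1 .
\]
Hence $\kappa_1\lesssim y^{4/3}$, which also holds if $\kappa_1<y^2$. The total weight of
$I$ is therefore at most $(y^4+\kappa v+2\kappa_1)N^2\le y^{5/4}N^2$.

Repeating the two subsections at most seven times gives a set $I$ of at least $N/3$
rows, with weight at most $x^4N^2$.

\subsection{Few Rows Escape}

Suppose that more than $2xN$ rows have weight above $xN$. Choose a set $I'$ of
$\lceil xN\rceil$ of them outside $I$. For $i\in I'$ choose a level $k_i\le T$ at which
the weight of row $i$ lies in $[xN,2xN]$. Form the matrix $D$ whose row $i$ is that of
$S-M^{k_i}$. By (\ref{w}) it is an $(m,3xN)$-pattern, with $m$ of order $x^2N^2$ and
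$\|D\|^2=m+o(N^2)$.

Round the entries of $D$ towards zero, to multiples of $\delta=\Lambda^{-5}$. The result
is again a pattern, with sum at least $m/3$, and its complexity is at most
$C\Lambda^6x^2N^2$. Apply Lemma~\ref{down} to it, with $D'=0$, and apply
Lemma~\ref{up}(i) to the rounding error. This gives
\begin{equation}\label{big}
\|S_ID^T\|_*\ge(c\Lambda^{-2}-C\Lambda^{-5/2})\,x^{3/2}N^2\gtrsim x^{3/2}N^2 .
\end{equation}

For the opposite bound let $E=(S-S')_I$ and
\[
X=S'_IS_{I'}^T=Q_{II'}-ES_{I'}^T .
\]
Then $\|X\|_*\le Cx^2N^2$, by (\ref{qsmall}) and Lemma~\ref{up}(i). Let $\tilde X$ have
the columns $\tilde X_i=\E[X_i|\G_{k_i}]$. Since $S'$ is $\G_T$-measurable,
\[
S_ID^T=X-\tilde X+ED^T .
\]

Work conditionally on $\G_T$, so that the levels are constants. Put
$|X|_p^p=\E\,N^{-1}\sum_j(s_j(X)/N)^p$. The noncommutative Stein inequality \cite{stein}
states that replacing each column by its conditional mean, along one filtration, gives
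\[
|\tilde X|_p\le\frac C{p-1}\,|X|_p\qquad(1<p\le2).
\]
We have $|X|_1\le Cx^2$. Whp we also have $|X|_2\le2\alpha$, by
$\|X\|^2\le\|SS^T\|\|S'S'^T\|$ and the exponential bound in (\ref{qsmall}). Take
$p=1+1/\Lambda$. H\"older's inequality gives $|X|_p\le Cx^2$, and so
$|\tilde X|_1\le C\Lambda x^2$. Also $\|ED^T\|_*\le\|E\|\|D\|\le Cx^3N^2$. Therefore
\[
\E\big[\|S_ID^T\|_*\,\big|\,\G_T\big]\lesssim x^2N^2 ,
\]
which contradicts (\ref{big}). This proves Lemma~\ref{main}.

\section{The Connection with Glauber Dynamics}

Since $T^*$ was arbitrary, Lemma~\ref{main} and (\ref{w}) show that, for every $T$, whp
$|S^0-S^{2T}|^2\le10xNn$. Hence $f=f_{2T}$ satisfies
\begin{equation}\label{close}
|f(S)-S|^2\le11xNn\qquad\mbox{whp}.
\end{equation}
Let $\mathcal E$ be the Dirichlet form of $S(t)$. The rates are at most one, so
(\ref{bessel}) applied to the components of $\E[f_{2T-1}|Y]$ gives
\[
\lim\frac{\mathcal E(f)}{Nn}\le e^{(2a+1)^2}\big(\nn{f_{2T-1}}^2-\nn{f_{2T}}^2\big).
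\]
The right side tends to zero as $T\to\infty$, because $\nn{f_k}$ decreases with $k$.

By reversibility, $\E|f(S(t))-f(S(0))|^2\le2t\,\mathcal E(f)$. Combine this with
(\ref{close}) at both times, and let first $N$ and then $T$ tend to infinity. For every
fixed $t$, whp
\[
|S(t)-S(0)|\le(2\sqrt{11}+1)\sqrt{xNn},
\]
so at most $15xNn$ entries differ.

Apply this on a grid of times with spacing $x$. Whp at most $2xNn$ flips occur between
consecutive grid points. Since $17x\le1/\Lambda$, part (b) follows, and the theorem is
proved.

\section{Conclusions}

For large $\alpha$ and $\alpha(\ln\alpha)^{C_0}\le\beta\le\alpha^{5/4}$, the $\pm1$
matrix model is a glass. Its free energy is that of the liquid up to
$O(\alpha^{-1/40})N^2$, and it keeps almost all of its entropy. Yet at $N=\infty$ the
dynamics never leaves a cage of exponentially small weight. This establishes, in that
range, a dynamical glass regime of the kind predicted in refs.~\cite{ckpr,parisi}. It
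also gives a dynamical sense in which the model has the many solutions expected in
ref.~\cite{deo}.

Several things are not proved here. The lifetime of a cage diverges with $N$, but the
proof gives no rate. A heuristic two-replica estimate suggests that freezing begins at
$\beta$ of order $\alpha\ln\alpha$, but I have no matching proof of relaxation. The
range $\beta>\alpha^{5/4}$, and the square case $\alpha=1$ of the original simulations,
remain open.

\end{document}
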